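\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ai}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\vspace{1ex}}

\begin{document}

\title{Iterative Judgment Aggregation by Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In iterative judgment aggregation, agents revise their judgments on logically related issues by moving along the edges of a graph until they agree. Agents who revise single issues to follow the majority of the whole group can be blocked forever by a Condorcet cycle or a similar paradox. We show that this obstacle disappears when they follow small random polls instead. We study $n$ agents who act asynchronously, consider a random adjacent judgment, and poll $k$ uniformly chosen agents on each issue that would change. Consensus is reached from all profiles exactly when the graph contains the Model graph of the agenda. For every fixed agenda and every such graph, we prove that strict-majority polls of any fixed size $k\ge2$ lead from every profile to a rational consensus in $O(\log n)$ expected rounds, which is optimal. More generally, we classify all polling rules by an explicit test. Each rule either takes logarithmic time on all such graphs, or takes at most polynomial time on all of them and polynomial time on some, or takes exponential time on some. The constants and exponents depend on the agenda, and an exponential dependence on the number of issues cannot be avoided.
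\end{abstract}

\section{Introduction}

A group that has to decide several logically related questions cannot simply vote on each of them, because the majority answers may contradict each other. The doctrinal paradox and the Condorcet paradox are the best known instances. Judgment aggregation usually responds with a central operator that collects all individual judgments and computes a consistent outcome. An alternative is to let the agents adjust their own judgments, in small steps and without ever becoming inconsistent, until no disagreement is left.

Slavkovik and Jamroga~\cite{SJ16} gave an algorithm of this kind. Judgments are the vertices of an agenda graph, and an agent moves to an adjacent vertex when this lowers her total distance to the others. On the two graphs that model gradual revision, the Hamming graph and the Model graph, their convergence theorem covers an odd number of more than three agents whose judgments have a convex hull that is a tree or has maximum degree two. Some restriction is unavoidable, since a Condorcet cycle stops the algorithm. They leave three directions open: termination on voting profiles, moves that jump over inconsistent judgments, and agents who respond to just two randomly selected partners. Behind all three lies one question. \emph{Which ways of responding to others are certain to produce consensus quickly, whatever the agenda and the profile?}

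We answer this question for agents who respond to random polls. An active agent considers one random neighbour of her judgment. For each issue on which the neighbour differs, she asks $k$ random agents, and a \emph{polling rule} tells her whether to give way. She moves if she gives way on all these issues. Agents act asynchronously, once per round on average. The agenda graph has to contain the Model graph, as otherwise some profiles are frozen, and we call such graphs \emph{adequate}. With the agenda, the graph and the rule fixed and the number $n$ of agents growing, we prove the following.

\begin{itemize}
\item On every adequate graph and from every profile, strict-majority polls of size $k\ge2$ produce a rational consensus in $O(\log n)$ expected rounds. The same holds for every non-dictatorial rule given by an intersecting family of winning coalitions (Theorem~\ref{th:coalition}). In particular, two random partners suffice, and voters who only swap adjacent options agree on a ranking whatever cycles their majority relation has.
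\item Every polling rule has one of three types, which can be read off from a single function of one variable. Type~I rules take logarithmic time on every adequate graph. Type~II rules take at most polynomial time on every adequate graph, and $\Omega(n^{1/3})$ on some. Type~III rules take exponential time on some adequate graph (Theorem~\ref{th:trichotomy}).
\end{itemize}

Thus agents who hear from two others succeed where agents who hear from everyone fail. Randomness alone does not explain the speed: we exhibit a rule that always favours the majority on a single issue, yet needs exponential time once issues are constrained. The explanation is that the process descends a free energy. For rules of Types~I and~II this function is concave along a suitable line through every profile, whatever the constraint, so disagreement cannot be trapped behind an energy barrier.

Sections~\ref{sec:pre} and~\ref{sec:ag} set out the framework and the agenda graphs. Section~\ref{sec:alg} presents the algorithm and determines when it terminates. Section~\ref{sec:cons} proves the main results. Section~\ref{sec:prop} examines the quality of the consensus and the dependence on the size of the agenda. Related work is discussed in Section~\ref{sec:rw}, and Section~\ref{sec:sum} concludes.

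\section{Preliminaries}\label{sec:pre}

\para{Judgments.}
An \emph{agenda} is a set $\A$ of $m$ issues together with a satisfiable propositional constraint $\Gamma$. A \emph{judgment} is a vector $x\in\{0,1\}^{\A}$, and it is \emph{rational} if it satisfies $\Gamma$. We write $\J$ for the set of rational judgments, which can be any nonempty subset of $\{0,1\}^\A$. The Hamming distance $d_h(x,y)$ counts the issues on which $x$ and $y$ differ.

\para{Agents and profiles.}
There are $n\ge2$ agents. A \emph{profile} $P\in\J^n$ assigns a rational judgment $P[i]$ to each agent $i$. It is a \emph{consensus} if all these judgments coincide. We represent a profile by the vector $\mu$ in which $\mu_x$ is the share of agents holding $x$. Let $\Delta$ be the simplex of probability distributions on $\J$. Let $\Delta^\circ$ consist of those with full support, and $\Delta_n$ of those whose entries are multiples of $1/n$. The \emph{support} for value $a\in\{0,1\}$ on issue $\ai$ is
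\[
p_{\ai,a}(\mu)=\sum_{x\in\J:\ x_\ai=a}\mu_x .
\]
An issue is \emph{unanimous} if one of its values has support $0$.

\begin{example}\label{ex:agendas}
The agenda of the doctrinal paradox has $\J=\{000,010,100,111\}$. The profile $(010,100,111)$ has the majority judgment $110$, which is not rational. The \emph{preference agenda} has one issue for each pair of options, and its rational judgments are the strict rankings. There the majority judgment fails to be rational when the majority relation has a cycle.
\end{example}

\section{Agenda Graphs}\label{sec:ag}

An \emph{agenda graph} $G=\langle\J,E,\rho\rangle$ is a simple undirected graph on $\J$ with real weights $\rho(x)\ge\max\{1,\deg x\}$. An agent at $x$ will consider each neighbour with probability $1/\rho(x)$. A judgment $z\notin\{x,y\}$ is \emph{between} $x$ and $y$ if it agrees with them wherever they agree with each other. Restricted to rational judgments, the three graphs of~\cite{SJ16} are as follows.
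\begin{description}
\item[Hamming graph.] Two judgments are adjacent if they differ on exactly one issue. Unless stated otherwise we take $\rho\equiv m$, so that an agent reconsiders a uniformly random issue.
\item[Model graph.] Two judgments are adjacent if no rational judgment is between them. This graph is due to Duddy and Piggins~\cite{DP12}.
\item[Complete graph.] Any two distinct judgments are adjacent.
\end{description}

\begin{definition}
An agenda graph is \emph{adequate} if it contains every edge of the Model graph. A path to $y$ is \emph{direct} if each of its steps changes issues only to the values that they have in $y$.
\end{definition}

The Model graph and the Complete graph are adequate for every agenda. The Hamming graph is adequate if, of any two distinct rational judgments, one can be brought closer to the other by a rational change of a single issue. This holds for the preference agenda, where an edge is a swap of adjacent options. It fails for the doctrinal paradox, where $111$ is isolated and jumps of length two are needed.

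\begin{lemma}\label{lem:direct}
Let $G$ be adequate.
\begin{enumerate}
\item[(a)] For all $x,y\in\J$ there is a direct path from $x$ to $y$, and its length is at most $m$.
\item[(b)] If $\J'=\{x\in\J\mid x_\ai=a\}$ is nonempty, then the subgraph induced by $\J'$, with the same weights, is an adequate agenda graph for $\J'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use induction on $d_h(x,y)$. If $x\ne y$ are not adjacent, some rational $z$ is between them. A direct path from $x$ to $z$ followed by one from $z$ to $y$ is direct. A direct path changes each issue at most once. For (b), note that a rational judgment between two members of $\J'$ belongs to $\J'$.
\end{proof}

\section{Iteration Algorithm}\label{sec:alg}

We first record why agents who respond to the whole profile can fail. For rankings, compare~\cite{FYTMB13}.

\begin{observation}\label{obs:full}
Let $n$ be odd. Suppose that the agents, simultaneously or in any order, change single issues, and do so only when this strictly lowers their total Hamming distance to all other agents. If the initial majority judgment is not rational, consensus is never reached.
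\end{observation}
\begin{proof}
A change lowers the distance only if at least $(n+1)/2$ agents hold the new value. Hence the majority judgment never changes, and a consensus would have to equal it.
\end{proof}

We replace the whole profile by a sample.

\begin{definition}
A \emph{polling rule} consists of an integer $k\ge1$ and numbers $s_0,\dots,s_k\in[0,1]$ with $s_0=0<s_k$. In a \emph{poll} on issue $\ai$, an agent draws $k$ respondents independently and uniformly from all $n$ agents. If $j$ of them disagree with her on $\ai$, she \emph{gives way} with probability $s_j$.
\end{definition}

Each agent is activated by her own independent Poisson clock of rate $1$ and then executes Algorithm~\ref{alg}. A \emph{round} is one unit of time. No central authority is involved, and an agent remembers only her current judgment.

\begin{algorithm}[h]
\KwData{agenda graph $G$, polling rule, own judgment $x$}
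draw a neighbour $y$ of $x$, each with probability $1/\rho(x)$; with the remaining probability, stop\;
\For{each issue $\ai$ with $x_\ai\neq y_\ai$}{take a fresh poll on $\ai$\;}
\If{the agent gives way in all these polls}{$x:=y$\;}
\caption{One activation of an agent}\label{alg}
\end{algorithm}

Under the \emph{strict-majority rule}, $s_j=1$ for $j>k/2$ and $s_j=0$ otherwise. On the Hamming graph, an agent then moves exactly when the move lowers her total distance to the respondents. For $k=2$ this is a version of the two-partner procedure suggested in~\cite{SJ16}. Apart from sampling, it differs from the algorithm of~\cite{SJ16} in that agents act asynchronously and examine a random neighbour rather than a best one. By Observation~\ref{obs:full}, neither of these two changes would remove the deadlocks by itself.

If a share $q$ of the group disagrees with an agent, she gives way with probability
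\[
f(q)=\sum_{j=0}^k s_j\binom kj q^j(1-q)^{k-j}.
\]
The term $j=k$ and the union bound give
\begin{equation}\label{eq:f}
s_kq^k\le f(q)\le kq,\qquad\text{and}\qquad f(q)\le k^2q^2\ \text{ if } s_1=0 .
\end{equation}
In state $\mu$, an agent moves from $x$ to an adjacent $y$ at rate
\[
w_\mu(x,y)=\frac1{\rho(x)}\prod_{\ai:\ x_\ai\ne y_\ai}f\big(p_{\ai,y_\ai}(\mu)\big).
\]
We put $w_\mu(x,y)=0$ for non-adjacent pairs. Since $f(0)=0$, a unanimous issue stays unanimous. Let $\tau_n$ be the expected number of rounds until consensus, maximised over the initial profiles.

\begin{proposition}\label{prop:adequate}
For every polling rule and every $n\ge2$, $\tau_n$ is finite if and only if $G$ is adequate. In that case $\tau_n\le e^{O(n)}$.
\end{proposition}
\begin{proof}
Suppose that an edge $\{x,y\}$ of the Model graph is missing from $G$, and take a profile in which exactly $x$ and $y$ occur. A move preserves the issues on which $x$ and $y$ agree, so it could only lead from one of them to the other. Thus nobody ever moves.

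Let $G$ be adequate and let $y$ be a most frequent judgment. With probability $e^{-O(n)}$, during one round the agents at $y$ are inactive and every other agent is activated once for each step of a fixed direct path to $y$. Then $\mu_y\ge1/|\J|$ throughout the round, so by~\eqref{eq:f} each required step is taken with probability bounded below by a positive constant. Hence every round ends in consensus with probability at least $e^{-O(n)}$.
\end{proof}

The real question is therefore the speed. It is governed by the \emph{conformity} of the rule, which we define as
\[
h(p)=\log\frac{(1-p)\,f(p)}{p\,f(1-p)}\qquad(0<p<1).
\]
On a single unconstrained issue with equal weights, $e^{h(p)}$ is the flow of agents towards a value of support $p$, divided by the flow away from it.

\begin{definition}\label{def:types}
A polling rule has
\begin{itemize}
\item \emph{Type I} if $s_1=0$ and $h'(p)>0$ for all $p\in(0,1)$;
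\item \emph{Type II} if $h'(p)\ge0$ for all $p\in(0,1)$ and it does not have Type~I;
\item \emph{Type III} if $h'(p)<0$ for some $p\in(0,1)$.
\end{itemize}
\end{definition}

For the two-partner rule, $f(q)=q^2$ and $h(p)=\log\frac p{1-p}$, so it has Type~I. Imitating a single respondent gives $f(q)=q$ and $h\equiv0$, which is Type~II.

\section{Reaching Consensus}\label{sec:cons}

Throughout this section $G$ is adequate and $|\J|\ge2$. We delete the issues that are constant on $\J$, since they are never polled. The letters $c,C$ denote positive constants that may change from line to line. They, and all asymptotic notation, may depend on the agenda, on $G$ and on the rule, but not on $n$.

Once an issue is unanimous, the process is Algorithm~\ref{alg} on an adequate graph with fewer issues, by Lemma~\ref{lem:direct}(b). By induction on $m$, an upper bound on $\tau_n$ thus follows from a bound of the same order, for all adequate graphs, on the expected time until \emph{some} issue is unanimous.

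\subsection{The Free Energy of a Profile}

The state $\mu(t)$ is a Markov chain on $\Delta_n$ that jumps by $(e_y-e_x)/n$ at rate $n\mu_xw_\mu(x,y)$, where the $e_x$ are the unit vectors. Its drift is the polynomial vector field
\[
b(\mu)=\sum_{x,y}\mu_xw_\mu(x,y)(e_y-e_x),
\]
with values in $V=\{v\in\mathbb{R}^\J\mid\sum_xv_x=0\}$. Let $T_t:\Delta\to\Delta$ be the flow of $\dot\mu=b(\mu)$, and let $T=T_1$. We have $\mu(t)=\mu(0)+\int_0^tb(\mu(u))\,du+M(t)$, where $M$ is a martingale. The total jump rate is at most $n$, so $\Ex|M(1)|^2\le2/n$. The inequalities of Doob and Gronwall give, for every initial state,
\begin{equation}\label{eq:lln}
\Ex\sup_{t\le1}|\mu(t)-T_t\mu(0)|^2\le C/n .
\end{equation}

Put $\Phi(p)=\int_0^p\log f(q)\,dq$ and $U(p)=\Phi(p)+\Phi(1-p)$, so that
\begin{equation}\label{eq:U}
U'(p)=h(p)+\log\frac p{1-p}.
\end{equation}
The \emph{free energy} of $\mu\in\Delta$ is
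\[
\F(\mu)=\sum_{x\in\J}\mu_x\log\frac{\mu_x}{\rho(x)}-\sum_{\ai\in\A}U\big(p_{\ai,1}(\mu)\big).
\]
It is continuous on $\Delta$ and real analytic on $\Delta^\circ$. Gradients and Hessians are taken along $V$. The next lemma is an instance of the known gradient structure of mean-field chains with local detailed balance~\cite{BDFR15,EFLS16}.

\begin{lemma}\label{lem:gradient}
On $\Delta^\circ$ we have $b(\mu)=-A_\mu\nabla\F(\mu)$, where $A_\mu$ is a symmetric positive definite operator on $V$ that depends continuously on $\mu$.
\end{lemma}
\begin{proof}
Let $\pi_x=\rho(x)\prod_\ai f(p_{\ai,x_\ai})$ and $u_x=\mu_x/\pi_x$. Differentiation gives $(e_x-e_y)\cdot\nabla\F=\log u_x-\log u_y$. For an edge $\{x,y\}$, the positive number
\[
c_{xy}=\pi_xw_\mu(x,y)=\prod_{\ai:\,x_\ai=y_\ai}f(p_{\ai,x_\ai})\prod_{\ai:\,x_\ai\ne y_\ai}f(p_{\ai,0})f(p_{\ai,1})
\]
is symmetric in $x$ and $y$. Hence $b=-\sum_{\{x,y\}\in E}c_{xy}(u_x-u_y)(e_x-e_y)$, and we can take
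\[
A_\mu=\sum_{\{x,y\}\in E}c_{xy}\,\frac{u_x-u_y}{\log u_x-\log u_y}\,(e_x-e_y)(e_x-e_y)^{\top},
\]
where the fraction is read as $u_x$ if $u_x=u_y$. This operator is positive definite on $V$ because $G$ is connected.
\end{proof}

The process could be trapped near a local minimum of $\F$. The following lemma excludes such traps without using any property of the constraint. We split the group by its answer to one issue and vary only the sizes of the two camps.

\begin{lemma}\label{lem:concave}
Let $h'\ge0$, and let $\ai$ be an issue that is not unanimous in $\mu\in\Delta$. Let $\mu^0$ and $\mu^1$ be $\mu$ conditioned on $x_\ai=0$ and on $x_\ai=1$, and put $\mu^t=(1-t)\mu^0+t\mu^1$. Then $t\mapsto\F(\mu^t)$ is concave on $[0,1]$. If $h'>0$, the Hessian of $\F$ has a negative eigenvalue at every point of $\Delta^\circ$.
\end{lemma}
\begin{proof}
No judgment has positive mass under both $\mu^0$ and $\mu^1$, and $p_{\ai,1}(\mu^t)=t$. So, up to an affine function of $t$,
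\[
\F(\mu^t)=\Big[t\log t+(1-t)\log(1-t)-U(t)\Big]-\sum_{\psi\ne\ai}U\big(p_{\psi,1}(\mu^t)\big).
\]
By~\eqref{eq:U}, the bracket has second derivative $-h'(t)$, and $U$ is convex. Each $p_{\psi,1}(\mu^t)$ is affine in $t$, so the remaining terms are concave. If $\mu\in\Delta^\circ$, the second derivative at $t=p_{\ai,1}(\mu)$, where $\mu^t=\mu$, is at most $-h'(t)$.
\end{proof}

\subsection{Iteration with Rules of Type I}

By Lemma~\ref{lem:concave}, all interior rest points of the flow are unstable. We first show that the chain has enough randomness to leave them. We use the martingale central limit theorem~\cite[Theorem~7.1.4]{EK86}. If martingales start at $0$, have jumps that tend to $0$ uniformly, and have predictable quadratic variations that converge in probability to a continuous deterministic function, then they converge in law to the continuous Gaussian martingale with that covariance.

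\begin{lemma}\label{lem:noise}
Let $S\subset\Delta^\circ$ be compact and let $W\subseteq V$ be open and nonempty. There is $c>0$ such that, for all large $n$ and all $\mu(0)\in S\cap\Delta_n$,
\[
\Pr\big[\sqrt n\,(\mu(1)-T\mu(0))\in W\big]\ge c .
\]
\end{lemma}
\begin{proof}
Otherwise the probability tends to $0$ along a sequence with $n\to\infty$ and $\mu(0)\to\nu\in S$. The martingale $\sqrt nM$ has jumps of size $O(n^{-1/2})$ and predictable quadratic variation $\int_0^t\Sigma(\mu(u))\,du$, where
\[
\Sigma(\mu)=\sum_{x,y}\mu_xw_\mu(x,y)(e_y-e_x)(e_y-e_x)^{\top}.
\]
By~\eqref{eq:lln}, it converges in law on $[0,1]$ to a Gaussian martingale $Y$ with covariance $\int_0^t\Sigma(T_u\nu)\,du$. By~\eqref{eq:lln} and Taylor's formula, $Z(t)=\sqrt n(\mu(t)-T_t\mu(0))$ satisfies
\[
Z(t)=\int_0^tDb(T_u\nu)Z(u)\,du+\sqrt nM(t)+o(1),
\]
where the error tends to $0$ in probability, uniformly in $t\le1$. Solving this linear equation shows that $Z(1)$ converges in law to $\int_0^1R_u\,dY(u)$, where the $R_u$ are its invertible propagators on $V$. The limit is Gaussian with covariance $\int_0^1R_u\Sigma(T_u\nu)R_u^\top du$. This covariance is positive definite, because $\Sigma$ is positive definite on $V$ at all points of $\Delta^\circ$. So the limit gives positive mass to the open set $W$, a contradiction.
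\end{proof}

For an arbitrary constraint we cannot assume that rest points are isolated or nondegenerate, so leaving one need not by itself be progress. The next lemma shows that the free energy falls by a fixed amount. It combines a comparison of two nearby trajectories, as in~\cite{JGNKJ17}, with the \L{}ojasiewicz inequality~\cite{Loj65,AMA05}. The latter says that if $\F$ is real analytic near $z$, then $|\nabla\F|\ge c\,|\F-\F(z)|^\theta$ near $z$ for some $c>0$ and $\theta\in(0,1)$.

\begin{lemma}\label{lem:descent}
Let $h'>0$, and let $z\in\Delta$ have no unanimous issue. There are a neighbourhood $O$ of $z$ in $\Delta$ and constants $\delta,c,C>0$ with the following property. For all large $n$ and all $\mu(0)\in O\cap\Delta_n$, with probability at least $c$ there is an integer $t\le C\log n$ such that $\F(\mu(t))\le\F(\mu(0))-\delta$.
\end{lemma}
\begin{proof}
The flow satisfies $\dot\mu_y\ge-\mu_y+\mu_xw_\mu(x,y)$ for all $x\ne y$. So positive coordinates of $z$ stay positive, the rates on all edges stay positive, and positivity spreads along edges. Hence $T_tz\in\Delta^\circ$ for all $t>0$.

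\para{Case a: $b(z)\ne0$.}
The trajectory of $z$ contains no rest point, so $\F(Tz)<\F(z)$ by Lemma~\ref{lem:gradient}. The claim follows with $t=1$ from~\eqref{eq:lln} and the continuity of $\F$ and $T$.

\para{Case b: $b(z)=0$.}
Then $z=Tz\in\Delta^\circ$ and $\nabla\F(z)=0$. Let $H$ be the Hessian of $\F$ at $z$. The operator $L=Db(z)=-A_zH$ is self-adjoint for the inner product $\langle v,v'\rangle=v\cdot A_z^{-1}v'$, whose norm we use for the rest of the proof. Since $\langle v,Lv\rangle=-v\cdot Hv$, Lemma~\ref{lem:concave} shows that $L$ has a positive eigenvalue.

Write $v=v_++v_-$ according to the positive and the nonpositive eigenvalues of $L$. We have $DT(z)=e^L$, and there is $\eta>0$ such that $|e^Lv_+|\ge(1+4\eta)|v_+|$ and $|e^Lv_-|\le|v_-|$. Define
\[
\gamma(v)=|v_+|-|v_-|,\qquad \Psi=\operatorname{sgn}(\F-\F(z))\,|\F-\F(z)|^{1-\theta}.
\]
The function $\gamma$ is $2$-Lipschitz. Let $B'\subset\Delta^\circ$ be a closed ball around $z$ on which the \L{}ojasiewicz inequality holds. On $B'$, the function $\Psi$ is H\"older continuous with exponent $1-\theta$.

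\emph{Step 1: two properties of the flow.}
Choose a closed ball $B$ around $z$, of radius $r$, so small that $\|DT-e^L\|\le\eta/2$ on $B$ and that $T_tB$ lies in the interior of $B'$ for all $t\in[0,1]$.

Let $\nu,\nu'\in B$, and suppose that $v=\nu-\nu'$ has $\gamma(v)\ge0$. Then $|T\nu-T\nu'-e^Lv|\le\eta|v|/2\le\eta|v_+|$, so
\begin{equation}\label{eq:cone}
\gamma(T\nu-T\nu')\ge(1+2\eta)|v_+|-|v_-|\ge(1+2\eta)\,\gamma(\nu-\nu').
\end{equation}
Along a nonconstant trajectory in $B'$, $\F$ strictly decreases and so equals $\F(z)$ at most once. At all other times
\[
-\frac{d}{dt}\Psi=(1-\theta)\,\frac{\nabla\F\cdot A_\mu\nabla\F}{|\F-\F(z)|^\theta}\ge c\,|\nabla\F|\ge c_1|b|
\]
for a constant $c_1>0$. Integrating, we get
\begin{equation}\label{eq:loj}
\Psi(T\nu)\le\Psi(\nu)-c_1|T\nu-\nu|\qquad\text{for all }\nu\in B .
\end{equation}
Let $O$ be a neighbourhood of $z$ on which $|\nu-z|\le r/2$ and $|\Psi(\nu)|\le c_1r/8$.

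\emph{Step 2: the chain leaves $B$.}
Call a sequence $\nu_1,\nu_2,\dots$ in $\Delta$ \emph{tame} if $|\nu_{t+1}-T\nu_t|\le Dt/\sqrt n$ for all $t\ge1$. By~\eqref{eq:lln}, Chebyshev's inequality and the convergence of $\sum t^{-2}$, we can fix $D$ so that, given any value of $\mu(1)$, the sequence $\mu(1),\mu(2),\dots$ is tame with probability at least $1/2$.

Let $K=4D/\eta^2$. Suppose that two tame sequences satisfy
\begin{equation}\label{eq:sep}
\gamma(\nu_t-\nu'_t)\ge K(1+\eta)^t/\sqrt n
\end{equation}
at a time $t$ when both are in $B$. Then~\eqref{eq:sep} also holds at time $t+1$. Indeed, \eqref{eq:cone} gains a factor $1+2\eta$, and the two errors reduce $\gamma$ by at most $4Dt/\sqrt n\le\eta K(1+\eta)^t/\sqrt n$. Since $\gamma(\nu-\nu')\le2r$ on $B$, there is $t_n=O(\log n)$ such that, of two tame sequences satisfying~\eqref{eq:sep} at $t=1$, at least one leaves $B$ by time $t_n$.

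Take a unit eigenvector $v^*$ of $L$ with positive eigenvalue. Consider the two open balls of radius $1/\sqrt n$ centred at
\[
T\mu(0)\qquad\text{and}\qquad T\mu(0)+\big(K(1+\eta)+4\big)v^*/\sqrt n .
\]
Any two points, one from each ball, satisfy~\eqref{eq:sep} with $t=1$. Hence for at least one of the balls, \emph{every} tame sequence that starts in it leaves $B$ by time $t_n$. This ball is determined by $n$ and $\mu(0)$. By Lemma~\ref{lem:noise}, each ball contains $\mu(1)$ with probability at least $c$. So with probability at least $c/2$ the chain enters that ball, is tame, and leaves $B$ by time $t_n$.

\emph{Step 3: the free energy has fallen.}
On this event, let $\sigma\le t_n$ be the first integer time with $\mu(\sigma)\notin B$. For $0\le t<\sigma$ we have $|\mu(t+1)-T\mu(t)|=O(n^{-1/2}\log n)$, and so $\mu(t+1)\in B'$ for large $n$. Summing~\eqref{eq:loj} over these $O(\log n)$ steps and using H\"older continuity, we obtain
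\[
\Psi(\mu(\sigma))\le\Psi(\mu(0))-c_1|\mu(\sigma)-\mu(0)|+o(1)\le\frac{c_1r}8-\frac{c_1r}2+o(1)\le-\frac{c_1r}4 .
\]
As $\Psi(\mu(0))\ge-c_1r/8$, the claim holds with $\delta=(c_1r/4)^{1/(1-\theta)}-(c_1r/8)^{1/(1-\theta)}$.
\end{proof}

It remains to eliminate small minorities. The constraint may force a dissenter to change other issues first, and this is where direct paths are needed.

\begin{lemma}\label{lem:minority}
Let $s_1=0$. Fix an issue $\ai$ and a value $a$, and let $q(t)=p_{\ai,a}(\mu(t))$. There is a constant $C_0$ such that, from every initial state,
\[
\Pr\big[q(\lceil C_0\log n\rceil)>0\big]\le C_0\,q(0).
\]
\end{lemma}
\begin{proof}
Agents adopt the value $a$ at total rate at most $nf(q)\le knq$. Since $q$ is a multiple of $1/n$,
\[
\frac d{dt}\Ex[q^2]\le\Ex\big[knq\,(2q/n+1/n^2)\big]\le3k\,\Ex[q^2].
\]
By the last bound in~\eqref{eq:f}, the expected number of adoptions in the first round is at most $k^2e^{3k}n\,q(0)^2$.

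Suppose that $q(0)\le1/2$. Then some $y$ with $y_\ai\ne a$ has $\mu_y(0)\ge1/(2|\J|)$. The fraction of its holders who are inactive in the first round has mean $1/e$, so it is at least $1/4$ with probability at least $1/10$. Consider an agent with value $a$, and fix a direct path from her judgment to $y$. Independently, with probability at least $1/(e\,m!)$, the number of her activations in this round equals the length of the path.

Condition on clocks for which both events occur. Then $\mu_y\ge1/(8|\J|)$ throughout the round. By~\eqref{eq:f}, at each activation she takes the next step of the path with probability bounded below by a positive constant, whatever the others have done. Hence each initial holder of $a$ ends the round at $y$ with probability at least some constant $2c_2>0$. For a small enough constant $\eps\in(0,1/2]$, it follows that
\[
\Ex[q(1)]\le(1-2c_2)q(0)+Cq(0)^2\le(1-c_2)q(0)\qquad\text{whenever }q(0)\le\eps .
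\]
Let $\sigma$ be the first integer time with $q>\eps$. At integer times, $(1-c_2)^{-(t\wedge\sigma)}q(t\wedge\sigma)$ is a supermartingale. Therefore $\Pr[\sigma\le t]\le q(0)/\eps$ and $\Pr[\sigma>t,\ q(t)\ge1/n]\le n(1-c_2)^tq(0)$. The claim follows for $C_0$ large enough.
\end{proof}

\begin{theorem}\label{th:log}
For every rule of Type~I and every adequate agenda graph with $|\J|\ge2$, we have $\tau_n=\Theta(\log n)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:adequate} we may assume that $n$ is large. Let $S$ be the compact set of all $\mu$ in which every value of every issue has support at least $1/(2C_0)$. Cover $S$ by finitely many neighbourhoods from Lemma~\ref{lem:descent}. This gives constants $\delta,c,C$ that work on all of $S$. Fix an integer $N>(\max\F-\min\F)/\delta$.

Apply Lemma~\ref{lem:descent} repeatedly, using the strong Markov property, for as long as the chain is in $S$. The free energy cannot fall by $\delta$ on $N$ consecutive occasions. So, with probability at least $c^N$, the chain leaves $S$ within $NC\log n$ rounds. By Lemma~\ref{lem:minority}, some issue then becomes unanimous within $O(\log n)$ further rounds with probability at least $1/2$. This holds from every initial state, so the expected time until some issue is unanimous is $O(\log n)$. The upper bound follows by induction on $m$.

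For the lower bound, split the agents as evenly as possible between two judgments. An agent is inactive up to time $\frac12\log n$ with probability $n^{-1/2}$. With probability tending to $1$, both groups contain such an agent, and then there is no consensus at that time.
\end{proof}

We now apply the theorem to the rules familiar from social choice. A \emph{coalition rule} is given by a nonempty family $\W$ of nonempty subsets of $\{1,\dots,k\}$ that is closed under supersets and in which any two members intersect. The agent gives way if the set of positions of the disagreeing respondents belongs to $\W$. This is equivalent to the polling rule in which $s_j$ is the fraction of $j$-element sets that lie in $\W$. The rule is \emph{dictatorial} if $\W$ contains a singleton, in which case $f(q)=q$.

\begin{theorem}\label{th:coalition}
Every non-dictatorial coalition rule, and in particular the strict-majority rule for every $k\ge2$, has Type~I. With such a rule, on every fixed adequate agenda graph, Algorithm~\ref{alg} reaches a rational consensus from every profile in $O(\log n)$ expected rounds.
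\end{theorem}
\begin{proof}
Clearly $s_1=0$. We use the Moore--Shannon inequality~\cite{MS56},
\begin{equation}\label{eq:MS}
q(1-q)f'(q)>f(q)(1-f(q))\qquad(0<q<1),
\end{equation}
and recall why it holds. Expand the indicator $\chi$ of $\W$ in the orthonormal $q$-biased Fourier basis. The right side of~\eqref{eq:MS} is the variance $\sum_{S\ne\emptyset}\hat\chi(S)^2$. By the Margulis--Russo formula, the left side is $\sum_S|S|\hat\chi(S)^2$, see~\cite[Section~8.4]{OD14}. Equality would make $\chi$ affine. But an affine function that vanishes on the empty set and on all singletons is zero.

A set and its complement cannot both lie in $\W$, so $f(p)+f(1-p)\le1$. Applying~\eqref{eq:MS} at $p$ and at $1-p$ gives
\[
p(1-p)h'(p)=p(1-p)\Big(\frac{f'(p)}{f(p)}+\frac{f'(1-p)}{f(1-p)}\Big)-1>1-f(p)-f(1-p)\ge0 .
\]
So the rule has Type~I, and Theorem~\ref{th:log} applies.
\end{proof}

\subsection{Iteration with Rules of Types II and III}

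For the remaining rules we use the fact that the chain is exactly reversible until an issue becomes unanimous. Let $\Omega_n\subset\Delta_n$ be the set of states without a unanimous issue. The chain never returns to $\Omega_n$ after leaving it. Let $Q(\mu,\mu')$ denote its jump rates, and for $\mu\in\Omega_n$ put
\[
\Pi(\mu)=\frac{n!}{\prod_x(n\mu_x)!}\ \prod_x\rho(x)^{n\mu_x}\ \prod_{\ai,a}\ \prod_{j=1}^{np_{\ai,a}(\mu)-1}f(j/n).
\]

\begin{lemma}\label{lem:rev}
For every polling rule and all $\mu,\mu'\in\Omega_n$,
\[
\Pi(\mu)Q(\mu,\mu')=\Pi(\mu')Q(\mu',\mu)\qquad\text{and}\qquad\log\Pi(\mu)=-n\F(\mu)+O(\log n).
\]
Moreover, $\F$ changes by $O(n^{-1}\log n)$ between points of $\Delta$ at distance $O(1/n)$.
\end{lemma}
\begin{proof}
If $\mu'=\mu+(e_y-e_x)/n$ for an edge $\{x,y\}$, then both $\Pi(\mu')/\Pi(\mu)$ and $Q(\mu,\mu')/Q(\mu',\mu)$ equal
\[
\frac{n\mu_x}{n\mu_y+1}\cdot\frac{\rho(y)}{\rho(x)}\prod_{\ai:\,x_\ai\ne y_\ai}\frac{f(p_{\ai,y_\ai}(\mu))}{f(p_{\ai,x_\ai}(\mu)-1/n)} .
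\]
Write $f(q)=q^\ell\tilde f(q)$, where $\tilde f$ is a polynomial that is positive on $[0,1]$. Stirling's formula and a Riemann sum for $\log\tilde f$ give $\sum_{j=1}^{N-1}\log f(j/n)=n\Phi(N/n)+O(\log n)$ for $1\le N\le n$. Stirling's formula for the multinomial coefficient completes the second claim. The last claim holds because $\F$ is a linear combination of smooth functions and of terms $u\log u$ with $u$ linear in $\mu$.
\end{proof}

\begin{lemma}\label{lem:poly}
If $h'\ge0$, then $\tau_n\le n^{O(1)}$ on every adequate agenda graph.
\end{lemma}
\begin{proof}
Let $\mu\in\Omega_n$, fix an issue $\ai$, and let $p=p_{\ai,1}(\mu)$. By Lemma~\ref{lem:concave}, $\F(\mu^t)\le\F(\mu)$ for all $t$ in one of the intervals $[0,p]$ and $[p,1]$. For each multiple $t$ of $1/n$ in that interval, round each coordinate of $\mu^t$ up or down to a nearest multiple of $1/n$ so as to obtain a point of $\Delta_n$. These points lead from $\mu$ to a state in which $\ai$ is unanimous. Consecutive points differ by the relocation of $O(1)$ agents. Move these agents one at a time along paths of $G$, and stop at the first state outside $\Omega_n$.

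We obtain a path of $O(n)$ jumps from $\mu$ to the complement of $\Omega_n$. Each jump $\nu\to\nu'$ starts in $\Omega_n$, so $Q(\nu,\nu')\ge n^{-C}$ by~\eqref{eq:f}. Each such $\nu$ is within $O(1/n)$ of the chosen segment, so $\Pi(\nu)\ge n^{-C}\Pi(\mu)$ by Lemma~\ref{lem:rev}.

The generator $Q_0$ of the chain killed on leaving $\Omega_n$ is self-adjoint on $\ell^2(\Pi)$. For a function $g$ that vanishes outside $\Omega_n$,
\[
-\langle g,Q_0g\rangle_\Pi=\sum\Pi(\nu)Q(\nu,\nu')\big(g(\nu)-g(\nu')\big)^2 ,
\]
where the sum is over unordered pairs of states, written so that $\nu\in\Omega_n$. The Cauchy--Schwarz inequality along our path gives $\Pi(\mu)g(\mu)^2\le-n^C\langle g,Q_0g\rangle_\Pi$. Summing over the at most $(n+1)^{|\J|}$ states $\mu$ shows that all eigenvalues of $-Q_0$ are at least $n^{-C}$. Hence
\[
\Pr\nolimits_\mu[\mu(t)\in\Omega_n]=(e^{tQ_0}\mathbf 1)(\mu)\le\Big(\frac{\Pi(\Omega_n)}{\Pi(\mu)}\Big)^{1/2}e^{-tn^{-C}}\le e^{Cn-tn^{-C}} .
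\]
So the expected time to leave $\Omega_n$ is polynomial in $n$, and induction on $m$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:polylow}
For every rule of Type~II, there is an adequate agenda graph, with one issue and suitable weights, on which $\tau_n=\Omega(n^{1/3})$.
\end{lemma}
\begin{proof}
Let $\J=\{0,1\}$, with one edge. The support $p$ for value $1$ has the polynomial drift
\[
\beta(p)=\frac{(1-p)f(p)}{\rho(0)}-\frac{pf(1-p)}{\rho(1)}=pf(1-p)\Big(\frac{e^{h(p)}}{\rho(0)}-\frac1{\rho(1)}\Big).
\]
Either $h'(p_0)=0$ for some $p_0\in(0,1)$, or $s_1>0$. In the second case let $p_0=0$, where $e^h$ extends smoothly with the positive value $ks_1/s_k$. Choose weights with $\rho(0)/\rho(1)=e^{h(p_0)}$. In both cases $|\beta(p)|\le C(p-p_0)^2$.

Start within $1/n$ of $p_0+3n^{-1/3}$, and stop when $p$ has moved by at least $n^{-1/3}$. For large $n$, consensus cannot occur earlier. Until the process is stopped its drift is $O(n^{-2/3})$. For a small constant $c$, the drift accumulated by time $t=cn^{1/3}$ is thus at most $n^{-1/3}/2$. The martingale part has variance at most $t/n=cn^{-2/3}$. By Chebyshev's inequality, the process is stopped by time $t$ with probability at most $4c\le1/2$.
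\end{proof}

Finally, any decrease of $h$ can be exploited by a constraint that pins the supports to the region where it occurs. The \emph{committee agenda} with parameters $m$ and $\ell$ has as rational judgments those that accept exactly $\ell$ or $\ell+1$ of the $m$ issues. Its Hamming graph is adequate. Indeed, let $x\ne y$ be rational. If $x$ accepts $\ell$ issues, it can add one that $y$ accepts. If it accepts $\ell+1$, it can drop one that $y$ rejects.

\begin{lemma}\label{lem:exp}
For every rule of Type~III, there is a committee agenda on whose Hamming graph $\tau_n=e^{\Omega(n)}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:U}, $p(1-p)U''(p)=1+p(1-p)h'(p)$. So there are $\kappa\in(0,1)$ and a closed interval $I\subset(0,1)$ of positive length on which $p(1-p)U''(p)\le\kappa$. Choose $m$ and $\ell$ such that
\[
\Big[\frac\ell m,\frac{\ell+1}m\Big]\subseteq I,\qquad\frac{\kappa m}{m-1}<1,\qquad\frac1{4m}\le\min_{p\in I}p(1-p).
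\]
Let $z^\alpha$ spread mass $\alpha$ uniformly over the judgments that accept $\ell+1$ issues, and mass $1-\alpha$ uniformly over the others. Then $\F(z^\alpha)$ equals $\alpha\log\alpha+(1-\alpha)\log(1-\alpha)$ plus a function that is smooth on $[0,1]$. It is therefore minimised at some $\alpha\in(0,1)$. Let $z$ be the corresponding distribution. By symmetry, $\nabla\F(z)$ is constant on each of the two layers, and minimality forces $\nabla\F(z)=0$. In $z$, acceptance of each issue has support $p=(\ell+\alpha)/m\in I$.

The Hessian $H$ at $z$ satisfies, for $v\in V$,
\[
v\cdot Hv=\sum_x\frac{v_x^2}{z_x}-U''(p)\,\Big|\sum_xv_x(x-p\mathbf 1)\Big|^2 .
\]
By the Cauchy--Schwarz inequality, the squared norm is at most $\lambda\sum_xv_x^2/z_x$, where $\lambda$ is the largest eigenvalue of the covariance matrix of $x$ under $z$. This matrix is invariant under permutations of the issues. Its eigenvalue on $\mathbf 1$ is $\operatorname{Var}(\sum_\ai x_\ai)/m\le1/(4m)$. On $\mathbf 1^\perp$ it has a single eigenvalue, of multiplicity $m-1$, and its trace is $mp(1-p)$. Thus $\lambda\le\frac m{m-1}p(1-p)$, which gives $U''(p)\lambda<1$. So $H$ is positive definite.

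Consequently there are $r,\delta>0$ such that the closed ball of radius $r$ around $z$ lies in $\Delta^\circ$, and $\F\ge\F(z)+2\delta$ on the shell $r/2\le|\nu-z|\le r$. Start from a state $\mu$ within $O(1/n)$ of $z$. For large $n$, Lemma~\ref{lem:rev} gives, for every state $\nu$ in the shell and every $t$,
\[
\Pr\nolimits_\mu[\mu(t)=\nu]=\frac{\Pi(\nu)}{\Pi(\mu)}\Pr\nolimits_\nu[\mu(t)=\mu]\le e^{-\delta n}.
\]
The expected number of jumps from states of the shell up to time $t$ is hence at most $tn(n+1)^{|\J|}e^{-\delta n}$. Consensus requires such a jump. So the probability of consensus by time $e^{\delta n/2}$ tends to $0$.
\end{proof}

Together, Proposition~\ref{prop:adequate}, Theorem~\ref{th:log} and Lemmas~\ref{lem:poly}--\ref{lem:exp} give the classification.

\begin{theorem}\label{th:trichotomy}
Fix a polling rule, and consider adequate agenda graphs with $|\J|\ge2$. As $n\to\infty$, with constants that depend on the rule and the agenda graph, the following holds.
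\begin{itemize}
\item If the rule has Type~I, then $\tau_n=\Theta(\log n)$ on every graph.
\item If it has Type~II, then $\tau_n\le n^{O(1)}$ on every graph, and $\tau_n=\Omega(n^{1/3})$ on some graph.
\item If it has Type~III, then $\tau_n\le e^{O(n)}$ on every graph, and $\tau_n=e^{\Omega(n)}$ on some graph.
\end{itemize}
In particular, a polling rule reaches consensus in polynomial time on all adequate agenda graphs if and only if its conformity is nondecreasing.
\end{theorem}

Favouring the majority is thus not sufficient.

\begin{example}\label{ex:tremble}
Let $k=5$ and $(s_0,\dots,s_5)=(0,\frac1{10},\frac1{10},1,1,1)$. The agent always yields to a dissenting majority, and occasionally to a dissenting minority. With $t=p/(1-p)$,
\[
e^{h(p)}=\frac{t^4+5t^3+10t^2+t+\frac12}{\frac12t^4+t^3+10t^2+5t+1}.
\]
The numerator minus the denominator is $\frac12(t^4-1)+4(t^3-t)$. So on a single issue with equal weights, the drift always points towards the current majority. However, the ratio exceeds $2$ at $t=10$ and tends to $2$ as $t\to\infty$. The rule therefore has Type~III, and it needs exponential time on some committee agenda.
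\end{example}

\section{Properties of Consensus}\label{sec:prop}

We now ask which judgment the agents agree on, and how the cost grows with the agenda.

\subsection{Consensus Quality}

The consensus is always rational. It also satisfies strong unanimity on every agenda graph, since a unanimous issue stays unanimous. The algorithm of~\cite{SJ16} has the latter property on the Hamming graph but can violate it on the Model graph.

When the majority judgment is rational, it is the unique outcome of the median rule, which minimises the sum of Hamming distances to the profile. Large polls find this judgment, with an error bound that does not depend on $n$.

\begin{proposition}\label{prop:majority}
Let $G$ be adequate, let $\bar\rho=\max_x\rho(x)$, and use the strict-majority rule with $k\ge2$. Suppose that $x^*\in\J$ initially has support at least $\frac12+\delta$ on every issue, where $\delta>0$. Then the consensus differs from $x^*$ with probability at most $32\,m\bar\rho\,\delta^{-1}(1-\delta^2)^{k/2-1}$.
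\end{proposition}
\begin{proof}
Let $\eps=4(1-\delta^2)^{k/2-1}$. We may assume that $4m\bar\rho\eps\le1$, as otherwise the bound exceeds $1$. For $q\le(1-\delta)/2$, the Chernoff bound shows that both $f(q)$ and $1-f(1-q)$ are at most $(4q(1-q))^{k/2}\le\eps q$.

Stop the process at consensus, or when the share opposing $x^*$ on some issue exceeds $(1-\delta)/2$. Call a move \emph{good} if it changes issues only to their values in $x^*$, and \emph{bad} otherwise. Let $N_g$ and $N_b$ count these moves. Their means are finite by Proposition~\ref{prop:adequate}.

Suppose that a share $u$ of the agents is not at $x^*$. By Lemma~\ref{lem:direct}(a), good moves occur at rate at least $nu(1-\eps)^m/\bar\rho\ge nu/(2\bar\rho)$. Bad moves occur at rate at most $n\eps u$. Thus $\Ex N_b\le2\bar\rho\eps\,\Ex N_g$. The total Hamming distance to $x^*$ starts at no more than $mn$, falls with each good move, and rises by at most $m$ with each bad move. So $N_g\le mn+mN_b$, and therefore $\Ex N_b\le4m\bar\rho\eps n$. Any consensus other than $x^*$ requires $N_b>\delta n/2$, and Markov's inequality gives the claim.
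\end{proof}

\subsection{Complexity of Reaching Consensus}

On the Hamming graph, an activation costs one evaluation of $\Gamma$ and $k$ one-bit queries. If the Hamming graph is not adequate, the Model graph need not be constructed. Given a bound $d$ on the Hamming length of its edges, an agent can draw a uniformly random nonempty set of at most $d$ issues, and discard the proposal if reversing them violates $\Gamma$. This is Algorithm~\ref{alg} on an adequate graph, and $d=m$ is always allowed.

The number of rounds is optimal in $n$ for rules of Type~I. However, no polling rule admits a bound that is polynomial in both $n$ and $m$ on all adequate graphs.

\begin{proposition}\label{prop:m}
For every $m=3\ell$, there is an agenda with $m$ issues and an adequate Hamming graph on which every polling rule has $\tau_3=\Omega(2^{m/3}/m)$ as $m\to\infty$.
\end{proposition}
\begin{proof}
Let $K\subseteq\{0,1\}^\ell$ consist of the $\ell+1$ strings $1^j0^{\ell-j}$. Let $\J$ consist of $K^3$ and of all triples
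\[
(u,\mathbf 0,\mathbf 0),\qquad(\mathbf 0,v,\mathbf 1),\qquad(\mathbf 1,\mathbf 1,w)\qquad\text{with }u,v,w\in\{0,1\}^\ell .
\]
A rational judgment with a block outside $K$ differs in that block from every other rational judgment, and can change any bit of that block. Two distinct members of $K^3$ can approach each other by a single change within $K^3$. So the Hamming graph is adequate.

Place three agents at the displayed triples, with $u,v,w$ independent and uniform. Until one of $u,v,w$ lies in $K$, there is no consensus, and each agent can change only her own free block. On each issue of that block, exactly one agent disagrees with her. So $u,v,w$ perform independent stationary random walks on $\{0,1\}^\ell$, each with a constant jump rate of at most $1$. One of them visits $K$ by time $t$ with probability at most $3(1+t)(\ell+1)2^{-\ell}$. This is at most $1/2$ for $t=2^\ell/(6(\ell+1))-1$.
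\end{proof}

\section{Related Work}\label{sec:rw}

The closest earlier work is that of Slavkovik and Jamroga~\cite{SJ16}, to whom we owe the setting and the suggestions of random partners and longer moves. List~\cite{List11} proved an impossibility theorem for judgment transformations that treat issues independently. Algorithm~\ref{alg} lies outside its scope, because it is randomised and because the available moves depend on the agent's whole judgment.

Farnoud \emph{et al.}~\cite{FYTMB13} study adjacent swaps in rankings and obtain consensus when the majority relation is acyclic. Brill \emph{et al.}~\cite{BEEG16} study such swaps on social networks. Botan \emph{et al.}~\cite{BGP19} consider general integrity constraints and updates on subsets of issues. In these two models an agent aggregates the opinions of all her influencers, and the process may stop without consensus. Deliberation in small random groups has been analysed on lines and median graphs~\cite{GL12,FGMS17}, where majority paradoxes do not arise. Ben Zvi \emph{et al.}~\cite{BLT21} obtain consensus by moving all agents towards the outcome of an aggregation rule applied to the whole profile.

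Without constraints, polling dynamics are well studied. For one binary issue, the logarithmic bound for two partners is due to Doerr \emph{et al.}~\cite{DGMSS11}. Mossel~\cite{Mos26} classifies the consensus times of monotone Boolean rules on one issue, including rules that treat the two values differently, which we do not consider. Our classification concerns a rule's behaviour on all agendas, and Example~\ref{ex:tremble} shows that the direction of the drift on one issue does not determine it. One could also treat entire judgments as unrelated opinions and apply known plurality dynamics~\cite{GL18}. That requires arbitrarily long jumps, and it can only select a judgment that was present at the start.

Several of our tools are borrowed. Free energies for mean-field Markov chains appear in~\cite{BDFR15,EFLS16}. Escape from unstable rest points is studied by Pemantle~\cite{Pem90} and Jin \emph{et al.}~\cite{JGNKJ17}, and Schoenebeck and Yu~\cite{SY20} obtain escape in $O(n\log n)$ single-agent steps for agent-based models. The length estimate~\eqref{eq:loj} is \L{}ojasiewicz's classical argument. Livnat \emph{et al.}~\cite{LPRVW14} analyse a population-genetic process, related in spirit to our imitation rule, in which product distributions evolve under an arbitrary Boolean constraint. What we add is the concavity in Lemma~\ref{lem:concave}, which holds for every constraint, its link to the Moore--Shannon inequality, and the resulting classification.

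\section{Conclusions}\label{sec:sum}

For agents who poll, majority paradoxes do not prevent consensus. On any fixed agenda, once the moves of the Model graph are available, every non-dictatorial coalition rule brings the group from any profile to a rational consensus in a logarithmic expected number of rounds. Among all polling rules, those that are efficient in $n$ on every adequate graph are exactly those whose conformity never decreases.

Several questions remain. Our logarithmic bound uses compactness and gives no explicit constant. By Proposition~\ref{prop:m}, a polynomial dependence on the number of issues can hold only for special agendas, and it would be useful to identify them. We do not know how far the consensus can be from a median judgment when the majority is not rational. Finally, our proofs use asynchronous moves, random proposals and uniform polls. They leave open the cases of simultaneous moves, of agents who choose a best move for their sample, and of polls restricted to a social network.

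\end{document}
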